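# The Price of Ignoring Dependence in Stochastic Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback graphs describe which losses an online learner sees besides its own. When the graph is random and depends on the losses, the standard algorithm UCB-N averages biased observations and may incur linear regret. We determine what it learns instead. Consider $c$-class classification, where experts that agree reveal each other's loss, no expert is worse than chance, and the best expert has error $\mu$. If $\mu<1/c$, the plays of UCB-N converge to the weighted vote that minimizes the probability that two independently drawn experts are wrong given that they agree. The worst-case long-run error rate of the algorithm is exactly

$$\frac{\mu+\sqrt{(c-1)\mu}}{1+\sqrt{1-\mu}+\sqrt{(c-1)\mu}}.$$

If $\mu>1/c$, the worst case jumps to chance level. For general dependent graphs, we prove that it is undecidable whether UCB-N has sublinear regret on a given finite instance.

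## 1. Introduction

In online learning with a feedback graph (Mannor & Shamir, 2011), a learner repeatedly selects an expert, incurs its loss, and also sees the losses of its neighbors. For stochastic losses, the standard algorithm is UCB-N (Caron et al., 2012), which runs the UCB rule on the average of everything observed about each expert. Its regret is logarithmic on a fixed graph (Lykouris et al., 2020), including one determined by the expected losses (Qi et al., 2024).

Cortes et al. (2020) introduced a scenario in which the graph is redrawn at each round and depends on the *realized* losses. Their main example is classification, where two experts are adjacent whenever they predict the same label. We call these *agreement graphs*. Following Cortes et al. (2018), they point out that plain averages are then biased, so that UCB-N may have linear regret. They keep it as an experimental baseline, named ALG-2, and design a corrected algorithm. The bias can also be removed by randomization and importance weighting (Auer et al., 2002; Alon et al., 2013).

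This leaves a basic question unanswered: *what does UCB-N learn when the dependence is ignored, and how much does that cost?* The bias of an estimate depends on which experts have been played, and the plays depend on the estimates. It is therefore not clear that the process converges, or that it retains any guarantee.

For agreement graphs we give an exact answer. When the best error is below $1/c$, UCB-N solves a global optimization problem over mixtures of experts, with only a logarithmic dependence on their number. This yields a necessary and sufficient condition for sublinear regret, and a closed formula for the worst-case error. Above $1/c$, no nontrivial guarantee survives. For general dependent graphs, we show that no computable criterion for sublinear regret exists. To our knowledge, earlier work on UCB-N in this scenario goes no further than noting the bias.

Learning that neglects selection has been studied in economics. Esponda (2008) defines an equilibrium notion for it, and Esponda et al. (2021) describe the action frequencies of misspecified Bayesian learners by a differential inclusion. Our potential argument is inspired by that of Monderer & Shapley (1996) for fictitious play in games of identical interests, which gives convergence to equilibria but not to a global optimum. For two classes, the numerator of our potential is the joint error, or tandem loss, used to analyze majority votes (Lacasse et al., 2006; Masegosa et al., 2020).

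Undecidability is known for reachability under replicator dynamics (Andrade et al., 2022) and for stability of the Skorokhod problem (Gamarnik & Katz, 2010). The latter construction, like ours, drives registers with a cyclic clock. That a rule of the form "pick the smallest counter and add a fixed vector" can compute is also the principle of the esoteric language The Waterfall Model. These systems are deterministic and start from a prescribed state. We must handle sampling noise, and every state to which it can lead.

Section 2 describes the scenario and Section 3 the algorithm. Section 4 states the results and Section 5 illustrates them. The appendices contain complete proofs.

## 2. Learning Scenario

There are $K$ experts $\xi_1,\dots,\xi_K$. At each round $t$, a pair $(G_t,\ell_t)$ is drawn i.i.d., where $G_t$ is a graph on $[K]$ with all self-loops and $\ell_t\in[0,1]^K$. Before seeing this pair, the learner selects $I_t$. It then observes the losses in the out-neighborhood $N_t(I_t)$.

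Let $\mu_j=\mathbb E[\ell_t(\xi_j)]$, let $i^*$ be a best expert, and let $\mu^*=\mu_{i^*}$. Define matrices $P$ and $A$ by

$$p_{i,j}=\mathbb P(j\in N_t(i)),\qquad a_{i,j}=\mathbb E[\ell_t(\xi_j)\,\mathbb I\{j\in N_t(i)\}].$$

Let $n_t$ be the vector of play counts after $t$ rounds, and let $w_t=n_t/t$. For a probability vector $w$, put $L(w)=\sum_jw_j\mu_j$. The pseudo-regret is $R_T=T(\mathbb E[L(w_T)]-\mu^*)$.

In an *agreement graph* problem, examples $(x,y)$ with $y\in[c]$, $c\ge2$, are drawn i.i.d. The loss of expert $j$ is $\mathbb I\{\xi_j(x)\ne y\}$, and $i,j$ are adjacent when $\xi_i(x)=\xi_j(x)$. We say that *no expert is worse than chance* if $\mu_j\le1-1/c$ for all $j$.

The *vote* of $w$ is the random vector $\pi^w\in\mathbb R^c$ with coordinates $\pi^w_a=\sum_jw_j\mathbb I\{\xi_j(x)=a\}$. We write $\pi^*$ for the vote of the best expert alone. For random vectors we use the inner product $\langle f,f'\rangle=\mathbb E\sum_af_af'_a$ and its norm. Then

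$$v^\top Pw=\langle\pi^v,\pi^w\rangle,\qquad v^\top Aw=\mathbb E\sum_{a\ne y}\pi^v_a\pi^w_a,\qquad \frac1c\le w^\top Pw\le1 .$$

## 3. Algorithm

Let $Q_{j,t}$ be the number of observations of expert $j$ in the first $t$ rounds, and let $\widehat\mu_{j,t}$ be their average. For a fixed $\lambda>0$, UCB-N selects

$$I_{t+1}\in\operatorname*{argmin}_{j\in[K]}\ \widehat\mu_{j,t}-\lambda\sqrt{\frac{\log t}{Q_{j,t}}}.$$

An unobserved expert has index $-\infty$, and ties are broken arbitrarily.

Under dependence, $\widehat\mu_{j,t}$ tracks $(A^\top w_t)_j/(P^\top w_t)_j$ rather than $\mu_j$. On agreement graphs both matrices are symmetric. As a result, playing the expert with the smallest ratio tends to decrease

$$\Phi(w)=\frac{w^\top Aw}{w^\top Pw}.$$

This is the probability that two experts drawn independently from $w$ are wrong, given that they agree.

## 4. Theoretical Guarantees

The function $\Phi$ is not convex in general. Nevertheless, UCB-N finds its global minimum.

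**Theorem 1.** *Consider an agreement graph problem in which no expert is worse than chance and $\gamma=1/c-\mu^*>0$. All minimizers of $\Phi$ have the same vote $\pi^\circ$, and hence the same value $L^\circ$ of $L$. For any $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\pi^{w_T}-\pi^\circ\|^2=O\left(\sqrt{\frac{\log(4KT/\delta)}{T}}\right).$$

*Consequently, $L(w_T)\to L^\circ$ almost surely, and*

$$R_T=(L^\circ-\mu^*)\,T+O\big(T^{3/4}\log^{1/4}(KT)\big).$$

*The implied constants depend only on $c$, $\gamma$ and $\lambda$.*

The constants given by our proof are exponential in $c/\gamma$. The theorem identifies exactly when the bias is harmless.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that the best expert is unique. Then $R_T=o(T)$ if and only if $a_{i^*,j}\ge\mu^*p_{i^*,j}$ for every $j$. Otherwise, $R_T=\Theta(T)$.*

In words, the regret is linear precisely when agreement with some other expert makes the best expert more likely to be right. The next result bounds the damage.

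**Theorem 2.** *Under the assumptions of Theorem 1, $L^\circ\le\phi_c(\mu^*)$, where*

$$\phi_c(\mu)=\frac{\mu+\sqrt{(c-1)\mu}}{1+\sqrt{1-\mu}+\sqrt{(c-1)\mu}}.$$

### 4.1. Sketch of the Analysis

The quadratic form of $A-\theta P$ is convex on the simplex when $\theta\le1/c$. This rules out spurious stationary points with $\Phi\le1/c$. When $\Phi(w)>1/c$, a pointwise inequality shows that the best expert appears better than $\Phi(w)$ by a fixed margin. So there is always an apparent improvement to be made. Measuring time by $n_t^\top Pn_t$ turns this into a rate that does not involve the smallest edge probability. Theorem 2 follows from the optimality conditions and Jensen's inequality.

### 4.2. Lower Bounds

Theorem 2 is sharp for every $c$ and $\mu$, and so is the threshold $1/c$.

**Theorem 3.** *Among agreement graph problems with $c$ classes, best error $\mu$, and no expert worse than chance, the following hold.*

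*(a) If $0<\mu<1/c$, the supremum of $L^\circ$ equals $\phi_c(\mu)$, which is less than $1/2$.*

*(b) If $1/c<\mu<1-1/c$, there is a problem with two experts on which $L(w_T)\to1-1/c$ with positive probability.*

For $c\ge3$, the worst-case long-run error is thus discontinuous at $\mu=1/c$. Outside agreement graphs, there is no analogue of Corollary 1.

**Theorem 4.** *Fix any $\lambda>0$. Given a finitely supported distribution of $(G_t,\ell_t)$ with rational probabilities, it is undecidable whether UCB-N has $R_T=o(T)$. This holds even if the graphs are undirected, the losses are mutually independent Bernoulli variables, the best expert is unique, and one of the following is promised:*

*(i) almost surely, suboptimal experts are played only finitely often;*

*(ii) with positive probability, the best expert is played only finitely often.*

## 5. Examples

The table gives the worst-case long-run error of UCB-N. Its entries are computed from Theorems 2 and 3, not from simulations.

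| Classes | $\mu^*=0.1\%$ | $\mu^*=1\%$ | $\mu^*$ just below $1/c$ | $\mu^*$ just above $1/c$ |
|---|---|---|---|---|
| 2 | 1.6% | 5.3% | 50% | n/a |
| 10 | 4.6% | 13.5% | 36.2% | 90% |
| 26 | 7.4% | 20.4% | 34.4% | 96.2% |

For two classes, $1-2\phi_2(\mu)=\sqrt{1-\mu}-\sqrt\mu\ge(1-2\mu)/\sqrt2$. So UCB-N keeps at least a $1/\sqrt2$ fraction of the best expert's advantage over chance.

Both cases of Corollary 1 arise naturally. If the error probability of the best expert given $x$ is constant, as under uniform label noise, then $a_{i^*,j}=\mu^*p_{i^*,j}$ and the regret is sublinear. If instead $\mu^*>0$ and some expert with $\mu_j<1/2$ errs independently of the best one, then

$$\frac{a_{i^*,j}}{p_{i^*,j}}\le\frac{\mu^*\mu_j}{\mu^*\mu_j+(1-\mu^*)(1-\mu_j)}<\mu^*,$$

and the regret is linear.

## 6. Conclusion

On agreement graphs with a sufficiently accurate best expert, UCB-N optimizes the reliability of agreement between experts, at a cost in accuracy that we determined exactly. On general dependent graphs, whether it succeeds is undecidable. We have not treated the boundary case $\mu^*=1/c$, and we do not claim that the remainder $T^{3/4}$ is optimal.

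## A. Proofs for Agreement Graphs

Except in the proof of Theorem 3(b), the assumptions of Theorem 1 are in force. Fix a minimizer $w^\circ$ of $\Phi$, with vote $\pi^\circ$ and value $\Phi^\circ\le\mu^*$. Put $h(w)=\Phi(w)-\Phi^\circ$. For random vectors $f,f'\in\mathbb R^c$, define

$$B_\theta(f,f')=\mathbb E\Big[(1-\theta)\sum_{a\ne y}f_af'_a-\theta f_yf'_y\Big],$$

so that $B_\theta(\pi^v,\pi^w)=v^\top(A-\theta P)w$.

### A.1. Geometry of the Potential

If the coordinates of $d$ sum to zero, Cauchy–Schwarz gives $d_y^2\le(1-1/c)\sum_ad_a^2$. Therefore

$$B_\theta(d,d)=(1-\theta)\|d\|^2-\mathbb E[d_y^2]\ge(1/c-\theta)\|d\|^2.\tag{1}$$

**Lemma 1.** *For every $w$, $B_{\Phi^\circ}(\pi^\circ,\pi^w)\ge0$ and $\gamma\|\pi^w-\pi^\circ\|^2\le h(w)$.*

*Proof.* The function $w^\top(A-\Phi^\circ P)w$ is nonnegative on the simplex and vanishes at $w^\circ$. Its derivative at $w^\circ$ in the direction $w-w^\circ$ is thus nonnegative, which is the first claim. With $d=\pi^w-\pi^\circ$, inequality (1) then gives

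$$h(w)\ge h(w)\,w^\top Pw=B_{\Phi^\circ}(d,d)+2B_{\Phi^\circ}(\pi^\circ,\pi^w)\ge\gamma\|d\|^2.\qquad\square$$

**Lemma 2.** *Let $\psi(h)=\min\{h/3,\gamma/(4c)\}$. For every $w$ there is a probability vector $v$ with*

$$v^\top Pw\ge\frac\gamma2\qquad\text{and}\qquad\frac{v^\top Aw}{v^\top Pw}\le\Phi(w)-\psi(h(w)).$$

*Proof.* Put $\theta=\Phi(w)$ and $h=h(w)$, so that $B_\theta(\pi^w,\pi^w)=0$. For the $v$ chosen below, write $s=v^\top Pw\le1$ and $g=-B_\theta(\pi^v,\pi^w)\le\theta s$. We must show that $s\ge\gamma/2$ and $g/s\ge\psi(h)$.

*Case $\theta\le1/c$.* Take $v=w^\circ$ and $d=\pi^w-\pi^\circ$. Then $B_\theta(d,d)=2g-h\|\pi^\circ\|^2$, so by (1),

$$2g\ge(1/c-\theta)\|d\|^2+h\|\pi^\circ\|^2.\tag{2}$$

Substituting $g\le\theta s$ and $\|d\|^2\ge\|\pi^\circ\|^2-2s$ gives $2s/c\ge(1/c-\Phi^\circ)\|\pi^\circ\|^2\ge\gamma/c$. Hence $s\ge\gamma/2$.

If $h\ge\gamma/2$, then (2) gives $g/s\ge g\ge\gamma/(4c)$. If $h<\gamma/2$, then $1/c-\theta\ge h$. Since $2s\le3\|\pi^\circ\|^2+\|d\|^2$, inequality (2) gives $g/s\ge h/3$.

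*Case $\theta>1/c$.* Let $v$ be the point mass at $i^*$. Let $\ell$ be the loss of that expert, $u=\pi^w_y$, and $b=\pi^w_{\xi_{i^*}(x)}$. Then $\mathbb E[u]\ge1/c$, and $b\le1-u$ when $\ell=1$. We have

$$s\ge\mathbb E[u(1-\ell)]\ge\gamma,\qquad g=\mathbb E[\theta u(1-\ell)-(1-\theta)b\ell].$$

If $\theta\ge1/2$, then $2g\ge\mathbb E[u(1-\ell)-(1-u)\ell]=\mathbb E[u]-\mu^*\ge\gamma$.

Otherwise, $\rho=\theta/(1-\theta)$ lies between $1/(c-1)$ and $1$. Adding $B_\theta(\pi^w,\pi^w)=0$ to $2g$ gives $2g=(1-\theta)\mathbb E[X]$, where

$$X=\sum_{a\ne y}(\pi^w_a)^2-\rho u^2+2\rho u(1-\ell)-2b\ell.$$

When $\ell=0$, we have $X\ge(1-u)^2/(c-1)+\rho(2u-u^2)\ge1/(c-1)$. When $\ell=1$, we have $X\ge(1-b)^2-u^2-1\ge-1$. Hence $\mathbb E[X]\ge(1-c\mu^*)/(c-1)\ge\gamma$, and $g\ge\gamma/4$. $\square$

### A.2. The Expert Selected by UCB-N

**Lemma 3.** *Let $\Lambda=\log(4KT/\delta)$. With probability at least $1-\delta$, for all $1\le t\le T$, the expert $i=I_{t+1}$ satisfies*

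$$\big((A-\Phi(w_t)P)n_t\big)_i\le-\psi(h(w_t))\,(Pn_t)_i+(2+\lambda+6/\gamma)\sqrt{t\Lambda}.$$

*Proof.* Let $\Sigma_{j,t}$ be the sum of the observed losses of expert $j$. Both $\Sigma_{j,t}-(An_t)_j$ and $Q_{j,t}-(Pn_t)_j$ are martingales whose increments have conditional range at most one. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta$ they are all at most $\epsilon=\sqrt{t\Lambda}$ in absolute value, for all $t\le T$.

Take $v$ from Lemma 2 for $w_t$, and put

$$\theta=\frac{v^\top Aw_t}{v^\top Pw_t}+\frac{6\epsilon}{\gamma t}.$$

We claim that $((A-\theta P)n_t)_i\le(2+\lambda)\epsilon$. If $\theta\ge1$, this holds because $A\le P$ entrywise. Otherwise, $v^\top(A-\theta P)n_t\le-3\epsilon$, so some $j$ has $\Sigma_{j,t}-\theta Q_{j,t}\le-\epsilon$. The index of $j$, and hence that of $i$, is then below $\theta$. Thus $\Sigma_{i,t}-\theta Q_{i,t}\le\lambda\sqrt{Q_{i,t}\log t}\le\lambda\epsilon$, which also holds if $Q_{i,t}=0$. This proves the claim.

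The lemma follows from $\theta\le\Phi(w_t)-\psi(h(w_t))+6\epsilon/(\gamma t)$ and $0\le(Pn_t)_i\le t$. $\square$

### A.3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Lemma 1 shows that all minimizers have the same vote. Work on the event of Lemma 3. Put $h_t=h(w_t)$, $i=I_{t+1}$, and

$$Z_t=n_t^\top Pn_t\in[t^2/c,t^2],\qquad r_t=1-\frac{Z_t}{Z_{t+1}}=\frac{2(Pn_t)_i+1}{Z_{t+1}}=O(1/t).$$

Since $A$ and $P$ are symmetric,

$$h_{t+1}-h_t=\frac{2((A-\Phi(w_t)P)n_t)_i+\mu_i-\Phi(w_t)}{Z_{t+1}}.$$

So $|h_{t+1}-h_t|\le r_t$, and Lemma 3 gives $h_{t+1}-h_t\le-r_t\psi(h_t)+O(\sqrt\Lambda\,t^{-3/2})$.

Let $V(h)=\exp(4ch/(3\gamma))-1$. Convexity gives $hV'(h)\ge V(h)$, and $\frac{\gamma}{4c}V'(h)=(V(h)+1)/3$. Hence $\psi V'\ge V/3$. By Taylor's formula on $[0,1]$,

$$V(h_{t+1})\le(1-r_t/3)V(h_t)+O(\sqrt\Lambda\,t^{-3/2}).$$

Using $1-r/3\le(1-r)^{1/3}+r^2$ for $r\in[0,1]$, we obtain

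$$Z_{t+1}^{1/3}V(h_{t+1})\le Z_t^{1/3}V(h_t)+O(\sqrt\Lambda\,t^{-5/6}).$$

Summing over $t<T$ gives $h_T\le V(h_T)=O(\sqrt{\Lambda/T})$, and Lemma 1 gives the bound on the vote.

Finally, $|L(w)-L^\circ|\le\|\pi^w-\pi^\circ\|$. Taking $\delta=T^{-2}$ yields the regret estimate and, by Borel–Cantelli, almost sure convergence. $\square$

*Proof of Corollary 1.* As the best expert is unique, $L^\circ=\mu^*$ holds exactly when the point mass $e$ at $i^*$ minimizes $\Phi$. If it does, Lemma 1 gives $a_{i^*,j}\ge\mu^*p_{i^*,j}$ for all $j$. Conversely, these inequalities give $v^\top Ae\ge\Phi(e)\,v^\top Pe$ for all $v$, so Lemma 2 forces $h(e)=0$. $\square$

### A.4. Proof of Theorem 2

Write $\mu=\mu^*$, $L=L^\circ$, $\theta=\Phi^\circ$, and $z=(c-1)\theta/(1-\theta)\in[0,1)$. For $\tau\ge0$, let $d=\pi^\circ-\tau\pi^*$. Since $B_\theta(\pi^\circ,\pi^\circ)=0$ and $B_\theta(\pi^\circ,\pi^*)\ge0$, we have $B_\theta(d,d)\le\tau^2B_\theta(\pi^*,\pi^*)$. That is,

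$$\frac{c-1}{1-\theta}B_\theta(d,d)\le\tau^2\big[(c-1)\mu-z(1-\mu)\big].$$

The coordinates of $d$ sum to $1-\tau$. We apply Cauchy–Schwarz and then Jensen's inequality, which is valid because $z<1$:

$$\frac{c-1}{1-\theta}B_\theta(d,d)\ge\mathbb E\big[(1-\tau-d_y)^2-zd_y^2\big]\ge(L-\tau\mu)^2-z\big(1-L-\tau(1-\mu)\big)^2.$$

Choose $\tau=(1-L)/(1-\mu+\sqrt{1-\mu})$. The terms in $z$ cancel, leaving $L\le\tau(\mu+\sqrt{(c-1)\mu})$. Solving for $L$ gives $L\le\phi_c(\mu)$. $\square$

### A.5. Proof of Theorem 3

*(a)* Start from an expert with error $\mu$ and vote $\pi^*$. Define a random vector $\zeta$ by $\zeta_y=\sqrt{1-\mu}$ and $\zeta_a=\sqrt{\mu/(c-1)}$ for $a\ne y$. Put

$$\bar\pi=\tau(\pi^*+\zeta),\qquad\tau=\big(1+\sqrt{1-\mu}+\sqrt{(c-1)\mu}\big)^{-1},$$

so that $\bar\pi$ is a probability vector. Add $N$ experts whose predictions, given $y$ and $\pi^*$, are independent with law $\bar\pi$. The input $x$ is the list of all predictions.

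Each new expert has error $\phi_c(\mu)$. Its odds of error are a mediant of $\mu/(1-\mu)$ and the larger number $\sqrt{(c-1)\mu}/\sqrt{1-\mu}<1$. Thus $\mu<\phi_c(\mu)<1/2$, and the instance satisfies the assumptions.

For every $\theta$ we have $B_\theta(\zeta,\zeta)=B_\theta(\pi^*,\pi^*)$, and therefore

$$B_\theta(\bar\pi,\bar\pi)=2\tau B_\theta(\bar\pi,\pi^*).$$

Choose $\theta\in[0,1]$ at which both sides vanish. By conditional independence, $A-\theta P$ is then diagonal.

Let $w$ be uniform on the new experts. Then $|v^\top(A-\theta P)w|\le1/N$ for all probability vectors $v$. So $\Phi(w)$ and the ratio in Lemma 2 are both $\theta+O(1/N)$, which forces $h(w)\to0$ as $N\to\infty$. By Lemma 1, $L^\circ\to L(w)=\phi_c(\mu)$.

*(b)* Put $\beta=1/c$ and use three types of example:

- with probability $\beta$, only expert 2 is right;
- with probability $\mu-\beta$, both experts give the same wrong label;
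- with probability $1-\mu$, only expert 1 is right.

Then $\mu_1=\mu<\mu_2=1-\beta$.

With positive probability, the first $N$ examples are of the second type and the next $2N$ are of the first. During the latter, $\widehat\mu_1=1\ge\widehat\mu_2$, so expert 2 is played whenever $Q_1>Q_2$. It is thus played at least $N$ times. At time $3N$ we have $\widehat\mu_1=1$, $\widehat\mu_2\le1/2$ and $Q_1,Q_2\ge N$.

Consider the continuation in which expert 2 is always played. In it, $\widehat\mu_1$ stays equal to $1$. By the strong law of large numbers, with probability tending to one as $N\to\infty$,

$$Q_{1,t}\ge(\mu-\beta)t/4\quad\text{and}\quad\widehat\mu_{2,t}\le1-\beta/2\qquad\text{for all }t\ge3N.$$

On this event, for large $N$, the exploration term of expert 1 stays below $\beta/2$. So UCB-N does play expert 2 forever. $\square$

The same proof works for any $0<\beta<\mu<1-\beta$. Hence the assumption that no expert is worse than chance cannot simply be dropped from Theorem 1.

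## B. Proof of Theorem 4

Auxiliary symbols in this appendix are independent of those in Appendix A. "Time $t$" means after $t$ rounds, and the expert "played at time $t$" is $I_{t+1}$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

We make UCB-N iterate a piecewise affine map that simulates a counter machine. Three experts form a clock, following the cycle of Shapley (1964), and other experts store the data in their play counts. A rarely observed *sentinel* expert blocks the clock unless the simulation is valid by a margin larger than its errors. When the clock stalls, the best expert takes over.

### B.1. Machines as Piecewise Affine Maps

A counter machine has a state $s\in[m]$ and counters $\nu\in\mathbb N^d$. A *case* $\iota=(s,Z)$ consists of the state and the set $Z$ of counters equal to zero. In each case the machine either halts, or moves to a state $s'$ and adds a vector $\Delta\in\{-1,0,1\}^d$ that is nonnegative on $Z$. The machine is *mortal* if it halts from every configuration. Whether a given counter machine is mortal is undecidable (Blondel et al., 2001). We may assume that some case does not halt.

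Encode $(s,\nu)$ by the point $(s,16^{-\nu_1},\dots,16^{-\nu_d})$. To each non-halting case $\iota$, associate the box

$$|y_0-s|\le\tfrac14,\qquad\tfrac12\le y_k\le2\ \ (k\in Z),\qquad|y_k|\le\tfrac18\ \ (k\in[d]\setminus Z),$$

and the map $F_\iota(y)=(s',16^{-\Delta_1}y_1,\dots,16^{-\Delta_d}y_d)$. Let $\operatorname{dep}_\iota(y)$ be the smallest slack in the linear inequalities defining the box. It is at most $-3/8$ on every other box. Define, coordinatewise,

$$F=\max_\iota\big[F_\iota+3(m+64)\min(\operatorname{dep}_\iota,0)\big],\qquad g(y)=\min\big\{y_1,\dots,y_d,\max_\iota\operatorname{dep}_\iota(y)\big\}.$$

Then $F=F_\iota$ on the box of $\iota$, and $g(y)>0$ implies that $y$ lies in a box.

Call $y$ *close* to $(s,\nu)$ if $|y_0-s|\le1/8$ and $16^{\nu_k}y_k\in[3/4,5/4]$ for all $k\ge1$. If this configuration does not halt, such a $y$ lies in the box of its case, and

$$g(y)\ge16^{-2-\max_k\nu_k}.\tag{3}$$

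Using $a=a_+-(-a)_+$ and $\max(a,a')=a+(a'-a)_+$, write the map $(y,\chi)\mapsto(F(y)_+,g(y)_+)$ as $H_D\circ\dots\circ H_1$, where each $H_l$ is the positive part of a rational affine map. Append identity layers so that $3$ divides $D$. For $Y=(Y^0,\dots,Y^{D-1})$, set

$$H(Y)=\big(H_D(Y^{D-1}),H_1(Y^0),\dots,H_{D-1}(Y^{D-2})\big)=(WY+b)_+.$$

If $Y^0=(y,\chi)$, then block $0$ of the $D$-th iterate $H^D(Y)$ is $(F(y)_+,g(y)_+)$.

Compute an integer $R$ such that $R-1$ bounds $\sum_{l=0}^{D-1}\sup\|H_l\circ\dots\circ H_1(Y^0)\|_1$, with suprema over $Y^0\in[0,m+1]^{d+2}$. Put $M=\max\{1000,10(R+1)\}$ and $q=10^{-5}$.

### B.2. The Instance

Clock and bank indices are taken modulo $3$. The experts are:

- three *clock* experts;
- for each of three *banks* and each coordinate of $Y$, a *fill* expert and a *drain* expert;
- the sentinel $\dagger$ and the best expert $\star$.

For a count vector $n$ with total $t$, let $z_0,z_1,z_2$ be the clock counts and $S$ their sum. Let $v^k$ be the vector of fill counts minus drain counts in bank $k$. Put

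$$C_k=Mz_{k+1}-z_{k-1},\qquad\Gamma_k=C_{k-1}+C_k.$$

Each expert $j$ receives a linear *score* $U_j=\sum_iU_{i,j}n_i$:

| Expert | Score |
|---|---|
| clock $k$ | $C_k$ |
| fill experts of bank $k+1$ | coordinates of $v^{k+1}-M(Wv^k+M^{-2}z_{k+1}b)+\alpha\Gamma_k\mathbf 1$ |
| drain experts of bank $k+2$ | coordinates of $-v^{k+2}+\alpha\Gamma_k\mathbf 1$ |
| $\dagger$ | $\delta(v^0_\chi+\Gamma_0)$ |
| $\star$ | $\alpha'(3S-t-n_\dagger/q)$ |

Here $\alpha=6\alpha_0+2$, where the integer $\alpha_0$ bounds the absolute coefficients of the fill and drain scores without their $\Gamma_k$ terms. The positive rational $\delta\le q/(4(M+6))$ is fixed in Section B.5. Finally, $\alpha'=5\alpha_1/q$, where the integer $\alpha_1\ge1$ bounds the absolute coefficients of all scores other than $U_\star$.

For $i\ne j$, put $p_{i,j}=q$ if one of the two experts is $\dagger$, and $p_{i,j}=1/2$ otherwise. Let the signs $\zeta_j=2\ell(\xi_j)-1\in\{-1,1\}$ be independent with means $\kappa U_{j,j}$, and set $\bar\zeta_j=(\zeta_j-\mathbb E\zeta_j)/\operatorname{Var}\zeta_j$. Given the signs, include each edge $\{i,j\}$ independently with probability

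$$p_{i,j}+\kappa(U_{i,j}-p_{i,j}U_{j,j})\bar\zeta_j+\kappa(U_{j,i}-p_{i,j}U_{i,i})\bar\zeta_i.$$

Choose a rational $\kappa>0$ so small that these probabilities lie in $(0,1)$ and all $\kappa|U_{i,j}|\le1/2$. The edge marginals are $p_{i,j}$, and

$$\mathbb E[\zeta_j\mathbb I\{j\in N(i)\}]=\kappa U_{i,j}\qquad\text{for all }i,j.$$

Since $U_{\star,\star}<0$ and all other diagonal coefficients are $0$ or $1$, the expert $\star$ is the unique best expert.

Let $\Sigma_{j,t}$ be the sum of the observed signs of $j$. Then $\Sigma_{j,t}-\kappa U_j(n_t)$ and $Q_{j,t}-(Pn_t)_j$ are martingales with bounded increments. By the maximal Azuma inequality, such a martingale exceeds $\frac12\sqrt t(\log t)^{1/4}$ in absolute value somewhere in $[2^k,2^{k+1}]$ with probability $\exp(-\Omega(\sqrt k))$, which is summable. So almost surely, for all large $t$ and all $j$,

$$|\Sigma_{j,t}-\kappa U_j|\le\sqrt t(\log t)^{1/4},\qquad Q_{j,t}\ge(Pn_t)_j-\sqrt t(\log t)^{1/4},\tag{4}$$

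and also $Q_{j,t}\le(Pn_t)_j+o(t)$.

Sections B.3 and B.4 are deterministic and use only (4). In the statements of their lemmas, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are computable from $M,W,b$. In particular, they do not depend on $\delta$, $\kappa$ or $\lambda$. How large the time must be may depend on all parameters.

### B.3. The Selection Rule and the Clock

Put $\eta=\eta_t=(2\lambda/\kappa)\sqrt{t\log t}$ and $\omega_j=Q_{j,t}/t$. At large times, (4) gives $\omega_j\in[q/2,1]$. After an increasing affine change of the indices, UCB-N minimizes

$$X_j=U_j/\omega_j-\eta/\sqrt{\omega_j}+o(\eta).\tag{5}$$

Call a time *regular* if $t+n_\dagger/q\le6S$.

**Lemma 4.** *At a large irregular time, $\star$ is played and the next time is irregular. At a large regular time, if $i\ne\dagger$ is played, then for every $j\ne\dagger$,*

$$\text{(S0)}\ \ U_i\le S,\qquad\text{(S1)}\ \ U_i\le3(U_j)_++\eta,\qquad\text{(S2)}\ \ U_j\ge-3(U_i)_--\eta.$$

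*Proof.* At an irregular time, $X_\star\le-\alpha't/2+o(t)$, while every other $X_j$ is at least $-2\alpha_1t/q-o(t)$. So $\star$ is played, and $S$ does not change.

At a regular time, $n_\dagger\le5qt$, so $\omega_j\ge1/3$ for $j\ne\dagger$. By (5), $U_i/\omega_i\le U_j/\omega_j+\eta$, which gives (S1) and (S2). Moreover, $U_\dagger\le\delta(6+M)S\le qS/4$. Hence $X_i\le X_\dagger\le S/2+o(\eta)$, which gives (S0). $\square$

Let $J$ be an interval of large regular times whose first time, $\sigma_0$, is a play of clock expert $0$. Let $\sigma_{r+1}$ be the first play of clock expert $r+1$ after $\sigma_r$. *Phase $r$* is $[\sigma_r,\sigma_{r+1}]\cap J$. During it, $z_{r+1}$ has a constant value $\tau_r$, so $C_r$ is nonincreasing and $C_{r-1}$ is nondecreasing. The phase is *settled* if, at all its times,

$$|C_r|\le17\eta_t,\qquad C_{r\pm1}\ge-53\eta_t.$$

**Lemma 5.** *(a) If all large times are regular, every clock expert is played infinitely often, and all late phases are settled.*

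*(b) If $C_0=0\le C_{-1}$ at time $\sigma_0$, all phases are settled.*

*Proof.* For the first claim of (a), suppose that clock expert $k+1$ is played finitely often. Then $C_k$ is bounded above and $C_{k-1}$ is bounded below. At a late play of $k-1$, (S1) and (S2) would give $z_k+z_{k-1}=o(t)$, contradicting regularity. So $k$ is the only clock expert played infinitely often. At its late plays, $C_k$ is constant and $C_{k+1}\le-t/7$, contradicting (S2).

We next show that phases grow geometrically. At time $\sigma_{r+1}$, (S0) and monotonicity give $C_r\le S$ and $C_{r+1}\le S$. Thus $z_{r\pm1}\le2S/M$ and $z_r\ge S/2$. At time $\sigma_{r+2}$, the same argument gives $z_r\le2S/M$. Therefore $\sigma_{r+2}\ge M\sigma_{r+1}/24$, and $\eta_{\sigma_{r+2}}\ge6\eta_{\sigma_{r+1}}$.

Let $E_r(t)$ be the maximum of $|C_r|$ over the times of phase $r$ up to $t$. For $t$ in phase $r$ or $r+1$, we have $C_r\ge-E_r(t)$ on $[\sigma_r,t]$. The score $C_{r+1}$ decreases only when clock expert $r$ is played, and then by one. Applying (S2) at these plays, the first of which is $\sigma_r$, gives

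$$C_{r+1}(t)\ge-3E_r(t)-2\eta_t.\tag{6}$$

Together with (S1) at $\sigma_{r+1}$, this shows that $E_{r+1}(t)\le3E_r(\sigma_{r+1})+2\eta_t$ in phase $r+1$. So the ratios $\rho_r=E_r(\sigma_{r+1})/\eta_{\sigma_{r+1}}$ satisfy $\rho_{r+1}\le\rho_r/2+2$.

If $\rho_{r-1}\le5$, then phase $r$ is settled: $E_r(t)\le17\eta_t$, inequality (6) bounds $C_{r+1}$, and monotonicity bounds $C_{r-1}$. This proves (a).

In case (b), $C_{-1}\ge0$ throughout phase $0$. Applying (S2) at the plays of clock expert $-1$ gives $E_0(t)\le2\eta_t$. So phase $0$ is settled, and $\rho_r\le5$ for all $r$. $\square$

### B.4. The Banks

Let $t_{r+1}$ be the first time of phase $r$ at which $z_r=M\tau_r$. *Stage $r$* is $[t_r,t_{r+1}]\cap J$. Say that *gate $k$ is open* if $\Gamma_k\le S$. Put

$$u_r=\tau_{r-1}/M,\qquad Y_r=v^r(t_r)/u_r,\qquad e_r=\eta_{t_r}/t_r.$$

**Lemma 6.** *The following hold for all late stages in case (a) of Lemma 5. They hold for all stages $r\ge1$ in case (b), provided that $z_0=M\tau_0$, $v^1\ge0$ and $v^0=v^2=0$ at time $\sigma_0$.*

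*(i) Throughout stage $r$, $t=\Theta(u_r)$, $z_{r+1}=M^2u_r+O(\eta)$, and only gate $r$ can be open.*

*(ii) Throughout stage $r$, all bank coordinates are at least $-O(\eta)$, $v^r=u_rY_r$, and $v^{r+1}\le Mu_rH(Y_r)+O(\eta)$.*

*(iii) If $t_{r+1}\in J$, then $u_{r+1}=Mu_r+O(\eta)$, and*

$$Y_{r+1}=H(Y_r)+O(e_r),\qquad e_r/(7M)\le e_{r+1}\le e_r/5.$$

*Proof.* In a settled phase $r$, we have $z_{r-1}=M\tau_r+O(\eta)$ and $z_r\le M^2\tau_r+O(\eta)$. Regularity then gives $t=\Theta(\tau_r)$. Between two settled neighboring phases, $z_r$ runs from $\tau_r/M+O(\eta)$ to $M^2\tau_r+O(\eta)$, so $t_{r+1}$ is well defined. In case (b), $t_1=\sigma_0$.

In phase $r$, we also have $\Gamma_{r-1}=(M-1)S-C_r>S$ and, up to $O(\eta)$,

$$S=z_r+(M+1)\tau_r,\qquad\Gamma_r=Mz_r-\tau_r,\qquad\Gamma_{r+1}=M^2\tau_r-z_r.$$

So gate $r$ is closed when $z_r\ge M\tau_r$, and gate $r+1$ is closed when $z_r\le M\tau_r$. Applying these facts to phases $r-1$ and $r$ proves (i), and shows that $u_{r+1}=Mu_r+O(\eta)$. Since $S(t_r)=(2M+1+o(1))\tau_{r-1}$, we get $t_{r+1}/t_r\in[M/7,7M]$. This gives the bounds on $e_{r+1}$.

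A fill or drain expert whose gate is closed has score at least $\alpha S-\alpha_0t>S$, so it is not played. Hence, in stage $r$, the vector $v^r$ is constant, $v^{r+1}$ can only increase, and $v^{r+2}$ can only decrease. Lemmas 4 and 5 give two further facts:

1. Every played expert other than $\dagger$ has score at most $52\eta$, and all $\Gamma_k\ge-106\eta$.
2. At time $\sigma_r$, every expert other than $\dagger$ has score at least $-52\eta$, and $\Gamma_r\le34\eta$.

By fact 1, a coordinate is drained only when it is at least $-O(\eta)$. This proves the lower bound in (ii). In case (a), the values held when the phases become settled are absorbed because $\eta_t\to\infty$.

By fact 2, $v^{r+2}\le O(\eta)$ from $\sigma_r$ to the end of the stage. So each stage $r$ begins with $v^{r+1}=O(\eta)$. For stage $1$ in case (b), this holds by assumption.

The fill scores in stage $r$ equal $v^{r+1}-Mu_r(WY_r+b)+\alpha\Gamma_r\mathbf 1+O(\eta)$. Fact 1 now gives the upper bound in (ii). Fact 2 and the bound $v^{r+1}\ge-O(\eta)$ give the matching lower bound from $\sigma_r$ on. Dividing by $u_{r+1}$, and using $\|Y_r\|_1\le t_r/u_r=O(1)$, proves (iii). $\square$

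### B.5. Mortal Machines

Let the machine be mortal. By Lemma 4, alternative (i) of Theorem 4 follows if, almost surely, there are arbitrarily large irregular times. Suppose instead that all large times are regular. We construct an infinite run of the machine.

At large times, $\omega_\dagger\le q+n_\dagger/t+o(1)\le7q$, so $1/\sqrt{\omega_\dagger}>119$. At a late time $\sigma_r$, the played clock expert has $X\ge-53\eta$. By (5), $U_\dagger\ge2\omega_\dagger\eta\ge q\eta$. If $3$ divides $r$, then $\Gamma_0\le34\eta$ at that time. Since $u_r\le t_r$, the $\chi$-coordinate of $Y_r$ is at least $(q/\delta-34)e_r$.

Let $(y^l,\chi^l)$ be block $0$ of $Y_{lD}$. The map $H$ is Lipschitz, so Lemma 6 gives a computable constant $C$, independent of $\delta$, such that for large $l$,

$$\big\|(y^{l+1},\chi^{l+1})-(F(y^l)_+,g(y^l)_+)\big\|_\infty\le\epsilon_l:=Ce_{lD}.$$

We now fix $\delta$ so small that $(q/\delta-34)(7M)^{-D}\ge101C$. Then $\chi^{l+1}\ge101\epsilon_l$, and so $g(y^l)\ge100\epsilon_l$. Thus $y^l$ lies in the box of a non-halting case, and $y^l_k\ge100\epsilon_l$ for $k\ge1$. If $\Delta^l$ is the increment of that case, then

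$$y^{l+1}_k=16^{-\Delta^l_k}y^l_k(1+\vartheta^l_k),\qquad|\vartheta^l_k|\le16\epsilon_l/y^l_k\le0.16.$$

In particular $y^{l+1}_k\ge y^l_k/20$, whereas $\epsilon_{l+1}\le\epsilon_l/125$. So the $|\vartheta^l_k|$ are summable.

Choose a large $l_0$ with $\sum_{l\ge l_0}|\log_{16}(1+\vartheta^l_k)|<1/8$ for all $k$. Let $\nu^{l_0}_k$ be an integer nearest to $-\log_{16}y^{l_0}_k$, and put $\nu^{l+1}=\nu^l+\Delta^l$. Then $|\nu^l_k+\log_{16}y^l_k|<5/8$ for all $l\ge l_0$.

Consequently, $y^l_k\in[1/2,2]$ forces $\nu^l_k=0$, and $y^l_k\le1/8$ forces $\nu^l_k\ge1$. The states also follow the transition rule, because $\epsilon_l\to0$. This is an infinite run, contradicting mortality.

### B.6. Immortal Machines

Let $(s^l,\nu^l)_{l\ge0}$ be an infinite run. In this section, constants may also depend on $\nu^0$. Let $\bar Y^0$ be the code of $(s^0,\nu^0)$ followed by $\chi=1$, and put $\bar Y^l=H_l(\bar Y^{l-1})$ for $0<l<D$.

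For a large integer $\tau$, define a count vector $\bar n$ as follows. Set $z_1=\tau$ and $z_0=z_2=M\tau$, give bank $1$ the fill counts $\lfloor(\tau/M)\bar Y\rfloor$, and set all other counts to zero. Let $t_0$ be the total of $\bar n$.

With positive probability, the first $t_0$ graphs are complete and $|\Sigma_{j,t_0}-\kappa U_j(\bar n)|\le1$ for all $j$. Condition on this event, and from now on let $n_t$ denote $\bar n$ plus the counts of the subsequent plays. By the martingale bound of Section B.2, (4) holds for all $t\ge t_0$ with conditional probability tending to one as $\tau\to\infty$. We show that, for large $\tau$, the expert $\star$ is then never played again.

Suppose that there is a first time $t^*\ge t_0$ at which $t>3S$, or at which $\dagger$ or $\star$ is played. All times in $J=[t_0,t^*]$ are regular. At time $t_0$, we have $C_0=0$, and every other score is at least $\delta S$. So clock expert $0$ is played, and Lemmas 5(b) and 6 apply with $\sigma_0=t_1=t_0$. Moreover, $Y_1=\bar Y+O(e_1)$ and $e_r\le5^{1-r}e_1$, where $e_1\to0$ as $\tau\to\infty$.

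Put $l=\lceil(r-1)/D\rceil$ and let $(y,\chi)$ be block $0$ of $Y_r$. We claim that $y$ is close to $(s^l,\nu^l)$ and that $\chi=\Omega(16^{-l})$. For $r\le D+1$, this follows from the choice of $\bar Y$. For larger $r$, we use induction along each residue class modulo $D$. The step leading to configuration $l$ adds an error $O(125^{-l}e_1)$, while the encoded counters are $\Omega(16^{-l})$. The relative errors therefore sum to $O(e_1)$, which preserves closeness. The bound on $\chi$ follows from (3).

Each other block of $Y_r$ is within $O(e_1)$ of the image, under the first few layers, of $\bar Y^0$ or of an earlier block $0$. Hence $\|H(Y_r)\|_1\le R$. By Lemma 6, stage $r$ contains at most $(R+1)Mu_r$ fill plays. Also, $u_r$ grows by a factor of about $M$ per stage, and drain counts exceed fill counts by at most $O(\eta)$. So, if $t^*$ lies in stage $r$,

$$t^*-S\le5(R+1)Mu_r\le M^2u_r/2\le S.$$

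Thus $t^*\le2S$ and $U_\star\ge\alpha'S>S$. By (S0), $\star$ is not played at $t^*$.

It remains to exclude the sentinel. If gate $0$ is closed at $t^*$, then $U_\dagger\ge\delta(S-O(\eta))$. If it is open, then $3$ divides $r$, and

$$U_\dagger\ge\delta\big(\Omega(16^{-l}u_r)-O(\eta)\big),\qquad\eta=O(u_re_r)=O(125^{-l}u_re_1).$$

In both cases, $U_\dagger\ge100\eta$ once $\tau$ is large, uniformly in $r$. By (5), $X_\dagger\ge98\eta$, while the clock expert of the current phase has $X\le51\eta$. So $\dagger$ is not played either, and $t^*$ does not exist.

Hence, with positive probability, $\star$ is played only finitely often. This is alternative (ii), and it implies $R_T=\Omega(T)$. Alternative (i) implies $R_T=o(T)$ by bounded convergence. The instance is computable from the machine, so a procedure deciding whether $R_T=o(T)$ would decide mortality. $\square$
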